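# The queue length and its maximum in queues fed by $K$ customers: computation in polylogarithmic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a queue in which $K$ customers choose their arrival times independently according to a piecewise polynomial density $f$ on a finite interval. The service mechanism is Markovian with finitely many phases, is independent of the queue length above a threshold, and satisfies two reachability conditions. Phase-type service by $c$ servers is an example. We fix the mechanism and a bound on the peak arrival rate $Kf$. We then show that the joint distribution function of the queue length at time $t$ and its maximum up to time $t$ can be evaluated at any point, within a prescribed error $\epsilon$, in time polynomial in the binary length of the input and in $\log(1/\epsilon)$. The cost is thus polylogarithmic in $K$ and $t$, whereas the uniformization procedure of Hayashi, Inoue and Takine takes at least order $K^3$ operations. The same bound holds for non-homogeneous Poisson arrivals. If one of the reachability conditions is dropped, the problem becomes #P-hard.

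## 1 Introduction

A vaccination center or an airport checkpoint often knows how many people it will serve in a day, but not when each of them will come. Its operator needs the distribution of the queue length during the day and the probability that the waiting area overflows. Demand may exceed capacity for hours, so stationary formulas do not supply these quantities.

*Time-dependent queues.* Two kinds of methods are available. Numerical methods such as uniformization attain any prescribed accuracy, but their cost grows as a power of the number of customers. Fluid and diffusion approximations treat underload, critical load and overload separately [20]. They remain cheap for large systems, but their error is determined by the size of the system and cannot be prescribed.

*Motivation.* Hayashi, Inoue and Takine [12] study queues fed by a *continuous-time binomial process* (CTBP), in which exactly $K$ arrival times are drawn independently from a density $f$. They ask how congestion, and in particular the maximum queue length, responds to $K$. They express the queue length distribution through an auxiliary model fed by a non-homogeneous Poisson process (NHPP). For piecewise constant $f$, they compute it by uniformization with a prescribed truncation error.

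Their procedure performs at least $K$ multiplications on vectors with about $K^2/2$ entries per phase, and they leave large systems as an open problem. We ask whether a prescribed accuracy requires a cost that grows as a power of $K$ at all.

*Related Work.* Scaling limits for queues with CTBP arrivals are derived in [2, 14], and transforms for finite customer pools in [5]. The recent paper [13] adds balking to the model of [12], again using uniformization on order $K^2$ states. For Poisson arrivals, there are methods based on nested transform inversion [7] and on steady-state detection [6].

Toeplitz structure in matrix exponentials is exploited in [4, 17]. As explained in [17], rational approximation is effective for sectorial matrices and deteriorates when eigenvalues lie near the imaginary axis. The latter occurs in a queue that builds up or drains over a long period. Tensor formats can compress transient distributions in computations [9]. For quasi-birth-and-death processes, [11] approximates first-passage probabilities, with no time limit, in polynomial time in the unit-cost model.

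We know of no earlier deterministic algorithm for the transient distribution whose cost is polynomial in $\log t$ and $\log(1/\epsilon)$, even for the M${}_t$/M/1 queue.

*Main Contributions.* We give such an algorithm for CTBP and NHPP arrivals (Theorem 14). It computes the joint distribution function of the queue length and its running maximum. It requires a piecewise polynomial arrival profile, a bounded peak arrival rate, and a fixed finite family of service mechanisms satisfying Assumption 1. The load may cross the critical value any number of times. Theorem 16 shows that Assumption 1(ii) cannot be omitted unless every #P function is computable in polynomial time.

The main step is to approximate the evolution over the whole horizon by a short product of resolvents and translations, with exponentially small error. This product is encoded in one block tridiagonal system that has few distinct rows. Cyclic reduction [3] solves that system without listing its unknowns. The other classical tools are credited where they are used.

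Section 2 describes the model, and Section 3 reduces it to models with NHPP arrivals. Section 4 analyzes the three load regimes. Section 5 develops the computational procedure. Section 6 gives examples and the hardness result, and Section 7 concludes.

## 2 Model

The state $X(u)$ takes values in $\mathcal E=\{0,1,\ldots\}\times\mathcal S$, where $\mathcal S$ is a set of $m$ phases. The first coordinate $\ell(x)$ of a state $x$ is its level, and $L(u)=\ell(X(u))$ is the queue length.

A *service mechanism* consists of two matrices on $\mathcal E$ with rational entries:

- a generator $B$, whose transitions keep the level or lower it by one;
- a stochastic matrix $U$, applied at each arrival, which raises the level by one.

On the levels above a threshold $c$, the matrix $U$ preserves the phase, and $B$ has constant blocks $D_0$ (no departure) and $D_1$ (one departure).

**Assumption 1.**
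(i) Some state $o$ of level $0$ can be reached from every state by transitions of $B$.
(ii) Some phase $i_0$ can be reached from every phase by transitions of $D_0$ and $D_1$. Moreover, some path from $i_0$ back to $i_0$ contains exactly one transition of $D_1$.

We fix a finite family of mechanisms satisfying Assumption 1, with common $\mathcal S$ and $c$, and a constant $\bar\lambda$.

The arrival times of $K\ge1$ customers are i.i.d. with a density $f$ that vanishes outside $[0,T]$, and
$$Kf(u)\le\bar\lambda .$$
Points $0=T_0<\cdots<T_N=T$ divide the time axis into $N+1$ intervals, the last one unbounded. On each interval, one mechanism of the family is in use and $f$ is a polynomial of degree at most $q$. We want to compute
$$\Pr\Bigl[L(t)\le y,\ \max_{0\le u\le t}L(u)\le b\Bigr].\tag{1}$$

The input consists of $K$, the points $T_n$, the coefficient lists of $f$, the schedule of mechanisms, $X(0)$, $t$, $y$ and $b$. All numbers are rational and written in binary. Let $\mathsf n$ denote the length of the input. We may assume $L(0)\le b$ and $0\le y\le b$. If $b\ge K+L(0)$, then (1) is the distribution function of $L(t)$.

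**Remark 2.** The bound on $Kf$ limits the peak load but allows overload. Multiplying $K$ and $T$ by a common factor preserves it. After a change of time unit, this is the usual large-population regime, in which $T$ is fixed and service rates are proportional to $K$.

The letters $C$ and $\kappa$ denote large and small positive constants. They depend only on the family and $\bar\lambda$, and may change from line to line. Row vectors carry the $\ell^1$ norm, column vectors the supremum norm, and matrices the largest absolute row sum. We write $\boldsymbol e_x$ for a unit row vector and $\boldsymbol 1$ for the column of ones.

By Assumption 1(ii), $D_0+D_1$ has a unique stationary distribution, and the corresponding departure rate $\mu$ is positive. Let $\chi$ solve $(D_0+D_1)\chi=D_1\boldsymbol 1-\mu\boldsymbol 1$, and put $\varphi(\ell,i)=\ell+\chi(i)$. With $V=U-I$, we have
$$B\varphi=-\mu,\qquad V\varphi=1\qquad\text{on the levels above }c.\tag{2}$$

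We will also use the elementary inequality
$$|p+p'e^{\mathrm i\theta}|\le p+p'-\kappa\min(p,p')\,\theta^2,\qquad p,p'\ge0,\ |\theta|\le\pi.\tag{3}$$

## 3 Connection to the model with NHPP arrivals

Let $\boldsymbol\pi(k)$ be the row vector with entries $\Pr[X(t)=x,\ \max_{u\le t}L(u)\le b]$ when the number of customers is $k$. With $\mathrm{Poi}(\alpha,k)=e^{-\alpha}\alpha^k/k!$, define
$$\boldsymbol g(\alpha)=\sum_{k\ge0}\mathrm{Poi}(\alpha,k)\boldsymbol\pi(k).$$
For $\alpha\ge0$, this is the corresponding vector in the auxiliary model of [12], whose arrivals form an NHPP with rate $\alpha f$. The function $\boldsymbol g$ is entire, and $\|\boldsymbol g(\alpha)\|\le e^{|\alpha|-\operatorname{Re}\alpha}$.

We remove the arrival counter used in [12] by a variant of analytic de-Poissonization [15]. Put
$$\Phi(\theta)=\sum_{k\ge0}\mathrm{Poi}(K,k)e^{\mathrm ik\theta}\boldsymbol\pi(k)=e^{K(e^{\mathrm i\theta}-1)}\boldsymbol g(Ke^{\mathrm i\theta}).$$

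**Lemma 3.** *For $|\theta|\le\pi$, we have $\|\Phi(\theta)\|\le\exp(CN-\kappa K\theta^2)$.*

*Proof.* Let $\Lambda(u,v)=K\int_u^vf$. The vector $\Phi(\theta)$ is obtained from the auxiliary model by giving each arrival the weight $e^{\mathrm i\theta}$ and discarding paths that exceed level $b$ by time $t$. Arrivals after $t$ contribute a scalar of modulus at most $\exp(-\kappa\theta^2\Lambda(t,\infty))$. The remaining factor is a product of weighted transition matrices over subintervals of $[0,t]$, each of norm at most one.

Consider $[v,v+2]\subset[0,t]$ on which the mechanism does not change. From any state we construct two paths with the same endpoint, containing zero arrivals and one arrival respectively.

- Above level $c+m+1$, the first path moves to phase $i_0$ along a shortest route. The second makes one arrival, follows the same route, and traverses the cycle of Assumption 1(ii).
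- At lower levels, the first path drains to $o$. The second makes one arrival and then drains to $o$.

The first path has probability at least $\kappa$. Placing the arrival in $[v,v+1]$ and the service transitions in $[v+1,v+2]$ gives the second probability at least $\kappa\Lambda(v,v+1)$. If the second path exceeds $b$, its mass is lost. Otherwise (3) applies. In both cases the weighted matrix has norm at most $1-\kappa\theta^2\Lambda(v,v+1)$.

In each of the $N+1$ intervals, intersected with $[0,t]$, use the better of the two alignments of consecutive blocks of length two. The first halves of the blocks then carry total intensity at least $\Lambda(0,t)/2-CN$. Since $\Lambda(0,\infty)=K$, the lemma follows. ∎

**Theorem 4.** *For $\nu\ge1$, there are an integer $n\le C(N+\nu+\log K)$ and real weights $|\omega_j|\le(CKn)^{Cn}$ such that*
$$\Bigl\|\boldsymbol\pi(K)-\sum_{j=0}^{n-1}\omega_j\,\boldsymbol g(K-j/n)\Bigr\|\le e^{-\nu}.$$
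*The weights can be computed in time polynomial in $n$ and the number of digits required.*

*Proof.* Fourier inversion gives
$$\boldsymbol\pi(K)=\frac1{2\pi\,\mathrm{Poi}(K,K)}\int_{-\pi}^{\pi}e^{K(e^{\mathrm i\theta}-1-\mathrm i\theta)}\boldsymbol g(Ke^{\mathrm i\theta})\,\mathrm d\theta,\tag{4}$$
and $\mathrm{Poi}(K,K)\ge1/(e\sqrt K)$. Let $A=C(N+\nu+\log K)$. By Lemma 3, restricting the integral to $|\theta|\le\theta_0=\min(\pi,\sqrt{A/K})$ costs at most $e^{-\nu}/2$.

On this range, $|Ke^{\mathrm i\theta}-K|\le\rho:=\sqrt{AK}$. For every $r>0$, the inequality $|\alpha-K|\le r$ implies $|\alpha|-\operatorname{Re}\alpha\le4r^2/K$. Hence $\|\boldsymbol g\|\le e^{100A}$ on the disc with center $K$ and radius $5\rho$. By Hermite's remainder formula, the polynomial interpolating $\boldsymbol g$ at the nodes $K-j/n$ has error at most $2^{1-n}e^{100A}$ on the disc of radius $\rho$.

Take $n=\lceil CA\rceil$ and substitute this polynomial in the truncated integral. The exponential factor has modulus at most one, so the required error bound follows. The weights are the resulting integrals of the Lagrange polynomials, which are bounded by $(2\rho n)^n$.

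These integrands are entire and are bounded by $(CKn)^{Cn}$ for $|\theta|\le2\theta_0$. Their Taylor series can therefore be integrated termwise, with geometric convergence. The number $\mathrm{Poi}(K,K)$ is computed in the same way from (4) with $\boldsymbol g$ replaced by $1$, increasing $A$ as the precision requires. ∎

## 4 The auxiliary model in the three load regimes

From now on, arrivals form an NHPP with rate $0\le\lambda(u)\le\bar\lambda$. We work on an interval in which the mechanism is fixed. The generator is
$$Q(u)=Q_*+d(u)V,\qquad Q_*=B+\mu V,\qquad d(u)=\lambda(u)-\mu .$$
Thus $Q_*$ describes critical load and $d$ is the drift.

Let $P(s,s')$ be the transition matrix. A superscript $b$ on a generator or on $V$ denotes restriction to the levels $0,\ldots,b$. Accordingly, $P^b(s,s')$ is the transition matrix of the chain killed on exceeding $b$. We allow $b=\infty$, and extend restricted matrices by zero to $\mathbb Z\times\mathcal S$.

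The *free process* on $\mathbb Z\times\mathcal S$ obeys, at every level, the rules that apply above $c$. Its transition matrix is $W(s,s')$.

For either process, let $\mathcal M(u)$ be the martingale part of $\varphi(X(u))$. Its jump sizes and jump rates are bounded. By (2), $\varphi$ has drift $d(u)$ above level $c$.

Let $\varphi_0$ be the maximum of $\varphi$ on the levels up to $c$, and put $\bar\varphi=\max(\varphi,\varphi_0)$. Whenever $d(u)\le0$,
$$Q(u)\bar\varphi\ge d(u)\ \text{ everywhere, with equality on all sufficiently high levels.}\tag{5}$$
Indeed, where $\varphi>\varphi_0$ we have $Q\bar\varphi\ge Q\varphi=d$. At all other states $\bar\varphi$ is at its minimum, so $Q\bar\varphi\ge0$.

### 4.1 Coupling and critical load

The first lemma adapts a standard supermartingale estimate [18, Chapter 17].

**Lemma 5.** *Let $\psi\ge0$ be a pure jump process with jump sizes and rates bounded by $C$, and let $\zeta$ be a stopping time. Assume the following.*

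- *Before $\zeta$, the drift of $\psi$ is at most a process $r\ge0$ with $\mathrm E\int_0^\zeta r\le C$.*
- *For each integer $k\ge0$, on $\{\zeta>k\}$, with conditional probability at least $\kappa$ the interval $(k,k+1]$ contains $\zeta$ or a jump of $\psi$ of absolute size at least $\kappa$.*

*Then $\mathrm E\psi(\varrho)\le\psi(0)+C$ for every bounded stopping time $\varrho\le\zeta$, and $\Pr[\zeta>h]\le C(1+\psi(0))/\sqrt h$.*

*Proof.* The first claim follows by optional stopping. For the second, assume $h\ge1$ and $\psi(0)<\sqrt h$. Let $\varrho$ be the minimum of $\zeta$, $h$, and the first time at which $\psi\ge\sqrt h$. Then $\Pr[\psi(\varrho)\ge\sqrt h]\le(\psi(0)+C)/\sqrt h$.

Up to $\varrho$, we have $\psi\le H:=\sqrt h+C$. Expanding the nonnegative process $2H\psi-\psi^2$ jump by jump gives
$$\mathrm E\sum_{u\le\varrho}(\Delta\psi(u))^2\le2H(\psi(0)+C).$$
Summing the second hypothesis over $k<\varrho$ gives $\kappa\mathrm E\varrho\le1+\kappa^{-2}\mathrm E\sum_{u\le\varrho}(\Delta\psi(u))^2$. Markov's inequality now bounds $\Pr[\varrho=h]$ as required. ∎

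**Lemma 6.** *Let $x,x'\in\mathcal E$ and $D=1+|\ell(x)-\ell(x')|$.*

*(i) If $d\le0$ on $[s,s+h]$, then $\|(\boldsymbol e_x-\boldsymbol e_{x'})P(s,s+h)\|\le CD/\sqrt h$.*

*(ii) Let $\|v\|\le1$, and let $g=e^{hQ_*^b}v$ on the levels up to $b$ and $g=0$ above them. Then $|g(x)-g(x')|\le CD/\sqrt h$, uniformly in $b$.*

*Proof.* (i) Extend $\lambda$ by zero after $s+h$. Run independent copies $X,X'$ until their meeting time $\zeta$, and put $\psi=|\bar\varphi(X)-\bar\varphi(X')|$. Call the pair *close* when $\psi$ is below a sufficiently large constant.

Suppose the pair is not close. The higher copy then has equality in (5), and one jump cannot reverse the order of the copies. Thus $\psi$ has nonpositive drift. By (2), the higher copy also has a service transition that changes $\varphi$ by at least $\kappa$. With probability at least $\kappa$, this is the next transition of the pair and occurs within unit time.

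A close pair meets within unit time with probability at least $\kappa$, using service transitions only. At high levels, both copies move to phase $i_0$, and the higher one repeats the cycle of Assumption 1(ii) until the levels agree. At bounded levels, both drain to $o$. Consequently, the expected time spent close before $\zeta$ is at most $C$.

Lemma 5 therefore applies, with $r$ a constant multiple of the indicator of being close. This proves (i).

(ii) The case $b=\infty$ is (i), so let $b$ be finite. First apply Lemma 5 to a single critical chain, with $\psi=b+C-\bar\varphi(X)$ and $\zeta$ the time of exceeding $b$. The drift condition follows from (5). The second condition holds because a bounded number of consecutive arrivals either causes the exit or produces a unit jump of $\bar\varphi$. Hence, from a level $\ell\le b$,
$$\Pr[\text{level }b\text{ is not exceeded in time }h]\le C(1+b-\ell)/\sqrt h.\tag{6}$$
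This settles the case in which $x$ or $x'$ lies above $b$.

Otherwise, use the coupling from (i). Stop it at the time $\varrho$ when the copies meet, one of them exceeds $b$, or time $h/2$ is reached. A meeting contributes nothing to $g(x)-g(x')$. Reaching $h/2$ has probability at most $CD/\sqrt h$. After an exit, the other copy is within $\psi(\varrho)+C$ levels of $b$, so (6) bounds its contribution by $C(1+\psi(\varrho))/\sqrt h$. Finally, $\mathrm E\psi(\varrho)\le CD$ by Lemma 5. ∎

**Lemma 7.** *Uniformly in $b$,*
$$\|V^be^{hQ_*^b}\|\le C/\sqrt h,\qquad \|(z-Q_*^b)^{-1}\|\le C/|z|\quad(z\ne0,\ |\arg z|\le\pi/2+\kappa).$$

*Proof.* The first bound follows from Lemma 6(ii). For the second we use the argument of Kato's criterion [16]. Write $P_u=e^{uQ_*^b}$ on the levels up to $b$.

For the critical chain, splitting a path at its first and last visits to the levels up to $c$ gives
$$\max_{u\le s}|L(u)-L(0)|\le C+4\max_{u\le s}|\mathcal M(u)-\mathcal M(0)|.$$
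The expectation is at most $C(1+\sqrt s)$ by Doob's inequality. Lemma 6(ii) then yields $\|P_{u+s}-P_u\|\le C(1+\sqrt s)/\sqrt u$.

Let $\theta$ be a uniformization rate. For real $\omega\ne0$, the matrix $\mathrm i\omega-Q_*^b$ is invertible, with inverse of norm at most $(\sqrt{\theta^2+\omega^2}-\theta)^{-1}$. This is at most $C/|\omega|$ when $|\omega|\ge1$.

For $|\omega|<1$, take $s=\pi/|\omega|$ and $u=Cs$, so that $\|P_{u+s}-P_u\|\le1$. If $(\mathrm i\omega-Q_*^b)v=w$, then
$$v=e^{-\mathrm i\omega u}P_uv+\int_0^ue^{-\mathrm i\omega r}P_rw\,\mathrm dr .$$
Add this identity to the one for $u+s$ and use $e^{-\mathrm i\omega s}=-1$. We get $2\|v\|\le\|v\|+(2u+s)\|w\|$, so $\|v\|\le C\|w\|/|\omega|$.

A Neumann series extends the bound to a small angle around the imaginary axis. In the rest of the right half-plane, use the bound $1/\operatorname{Re}z$. ∎

### 4.2 Overload and underload

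From here on, $\nu\ge C\mathsf n$ is an accuracy parameter, so that $t+1\le e^{\nu/4}$. For $0<\delta\le C$, define
$$R=\lceil C_1\nu/\delta\rceil,\qquad \tau=\lceil C_2\nu R^2\rceil=O(\nu^3/\delta^2),$$
where $C_1$ and then $C_2$ are chosen sufficiently large. Let $\Pi$ be the stochastic matrix that maps $(\ell,i)$ to $(\max(\ell,0),i)$.

**Lemma 8.** *Let $[s,s_3]\subset[0,t]$ have length at least $3\tau$, and put $s_1=s+\tau$ and $s_2=s_3-\tau$.*

*(i) If $d\ge\delta$ on this interval, then*
$$P^b(s,s_3)=P^b(s,s_1)\,W(s_1,s_2)\,P^b(s_2,s_3)+O(e^{-\nu}).$$

*(ii) If $d\le-\delta$ on this interval, then over any subinterval of length $\tau$, the rows of $P$ indexed by levels at most $3R$ differ by $O(e^{-\nu})$. If also $b\ge3R$, then*
$$P^b(s,s_3)=P^b(s,s_1)\,W(s_1,s_2)\,\Pi\,P^b(s_2,s_3)+O(e^{-\nu}).$$

*Proof.* For $|a|\le1$, the process $\exp(a\mathcal M(u)-Ca^2u)$ is a supermartingale. Apply the maximal inequality with $a=\pm\kappa\delta$, starting at each of the times $s,s+1,\ldots$. Outside an event of probability $O(e^{-\nu})$,
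$$|\mathcal M(u)-\mathcal M(v)|\le\delta(u-v)/2+C\nu/\delta,\qquad s\le v\le u\le s_3.\tag{7}$$
Below we discard a bounded number of events of probability $O(e^{-\nu})$.

(i) From a level at most $c$, a bounded number of arrivals brings the chain to $\varphi\ge\varphi_0+1$ within unit time, with probability at least $\kappa$. Above level $c$, the process $e^{-\kappa\delta\varphi(X)}$ is a supermartingale. The chain therefore avoids returning before $s_3$ with probability at least $1-e^{-\kappa\delta}$.

Repeated trials show that the total time spent at levels up to $c$ is at most $C\nu/\delta$, except with probability $e^{-\nu}$. Together with (7), this gives
$$\varphi(X(u))\ge\varphi(X(s))+\delta(u-s)/2-C\nu/\delta .$$
Hence the chain stays above $c$ throughout $[s_1,s_3]$, and it can be identified with the free process on $[s_1,s_2]$.

The product in (i) omits killing during $[s_1,s_2]$. If the chain exceeds $b$ during this period, however, (7) gives $L(s_3)>b+\delta\tau/2-C\nu/\delta>b$. Such a path is killed in the product as well.

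(ii) Apply (7) after the last visit to a level at most $c$, or from time $v$ if there is no such visit. This gives
$$L(u)\le\max\{L(v)-\delta(u-v)/2,\,0\}+R,\qquad v\le u.\tag{8}$$
Likewise, the free process rises by at most $R$ over any subinterval. We take $C_1$ large enough that $R\ge c$.

Two chains starting at levels at most $3R$ remain below $4R+1$. By Lemma 6(i), two states in that range can be coupled with probability at least $1/2$ in time $CR^2$. Repeating this $\lceil2\nu\rceil$ times proves the assertion about the rows.

Now let $b\ge3R$ and $L(s)\le b$. By (8), the chain does not exceed $b$ after $s_1$. Start a free process from $X(s_1)$, and let it follow $X$ until $X$ is at a level at most $c$. If this does not happen by $s_2$, the two processes agree at $s_2$.

Otherwise, both $X(s_2)$ and the image of the free process under $\Pi$ have level at most $2R$. Chains started from these two states stay at levels at most $3R\le b$. Their distributions at $s_3$ differ by $O(e^{-\nu})$, by the assertion just proved. ∎

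## 5 A computational procedure for piecewise polynomial arrival profiles

### 5.1 Representation by block tridiagonal systems

Let $S$ denote translation by one level upward, acting on row vectors.

**Definition 9.** A block matrix indexed by the levels in $\mathbb Z$ is *$\sigma$-regular* if:

- it is block tridiagonal and has norm at most $2^\sigma$;
- its blocks have a common shape, with at most $\sigma$ rows and columns;
- each block row is a translate of the preceding one, except at no more than $\sigma$ levels, all in $[-2^\sigma,2^\sigma]$.

A *realization of size $\sigma$* is an expression $FM^{-1}F'S^k$ in which $F,M,F'$ are $\sigma$-regular, $F,F'$ are block diagonal, $\|M^{-1}\|\le2^\sigma$, and $|k|\le2^\sigma$.

To *realize* a matrix with error $\eta$ means to construct, in time polynomial in $\mathsf n+\nu$, a realization of polynomial size within $\eta$ of that matrix. Its data must be computable to any polynomial number of digits in polynomial time. All time intervals below have rational endpoints of polynomial bit length.

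**Lemma 10.** *(i) A product of $J$ realizations of size $\sigma$ has a realization of size $CJ\sigma$.*

*(ii) Any entry of a realization of size $\sigma$, indexed by levels in $[-2^\sigma,2^\sigma]$, can be computed within $2^{-j}$ in time polynomial in $\sigma+j$.*

*Proof.* For (i), move all translations to the right. This only relocates the exceptional levels. Form the matrix with diagonal entries $M_1,\ldots,M_J$ and superdiagonal entries $-F'_iF_{i+1}$. The $(1,J)$ entry of its inverse is $M_1^{-1}F_1'F_2M_2^{-1}\cdots M_J^{-1}$, and the inverse has norm at most $J2^{3J\sigma}$. Grouping its indices by level gives the required realization. Part (ii) is proved in Appendix A. ∎

Summation over levels $\ell_1,\ldots,\ell_2$ has a simple realization. Solve $u_\ell=v_\ell+u_{\ell-1}$ for $\ell_1<\ell\le\ell_2$, with $u_\ell=v_\ell$ elsewhere, and retain $u_{\ell_2}$. The inverse involved has norm at most $\ell_2-\ell_1+1$.

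The same recurrence on $[-H,0]$, followed by restriction to nonnegative levels, realizes $\Pi$ on levels at least $-H$. With $H=\lceil C(t+\nu)\rceil$, the free process in Lemma 8 falls below $-H$ with probability at most $e^{-\nu}$. This version of $\Pi$ therefore suffices.

### 5.2 Realizations of the transition matrices

**Lemma 11.** *Let $d$ be a polynomial of degree at most $q$ with $|d|\le\delta$ on $[s,s+h]$, and suppose $h\delta^2\le\beta$, where $\beta$ is polynomial in $\mathsf n+\nu$. Then $P^b(s,s+h)$ can be realized with error $e^{-\nu}$.*

*Proof.* Write $P_u=e^{uQ_*^b}$. Iterating Duhamel's formula gives $P^b(s,s+h)=\sum_{k\ge0}Y_k$, where
$$Y_k=\int_{0<u_1<\cdots<u_k<h}P_{u_1}\prod_{j=1}^k\bigl[d(s+u_j)V^bP_{u_{j+1}-u_j}\bigr]\,\mathrm du,\qquad u_{k+1}=h.$$
Lemma 7 and the Dirichlet integral give
$$\|Y_k\|\le\frac{(C\delta\sqrt h)^k}{\Gamma(1+k/2)}.\tag{9}$$
This estimate also holds for complex $d$. The terms with $k>n=\lceil C(\beta+\nu)\rceil$ contribute at most $e^{-\nu}/2$.

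We next express the retained terms through one matrix exponential. Write $h\,d(s+hx)=\sum_{i=0}^qd_ix^i$, and let $Y_k(x)$ be the $k$th term for $[s,s+hx]$. For $0\le k\le n$ and $0\le j\le(n-k)q$, the functions $Y_{k,j}=x^jY_k(x)$ satisfy
$$Y_{k,j}'=Y_{k,j}\,hQ_*^b+jY_{k,j-1}+\sum_{i=0}^qd_iY_{k-1,j+i}V^b,$$
where terms with a negative index vanish. Initially only $Y_{0,0}$ is nonzero.

This is a closed system with constant coefficients. Its matrix is $\mathcal A=I\otimes hQ_*^b+\mathcal N$, where $\mathcal N$ is strictly triangular in the lexicographic order of $(k,j)$. The number of these indices and $\log(2+\|\mathcal N\|)$ are polynomial.

The Neumann series in $\mathcal N$ therefore terminates after polynomially many terms. By Lemma 7,
$$\|(z-\mathcal A)^{-1}\|\le2^{\mathrm{poly}(\mathsf n+\nu)}$$
in the sector of that lemma, at any fixed distance from zero.

We finish by contour quadrature, as for other sectorial operators [19]. Write
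$$e^{\mathcal A}=\frac1{2\pi\mathrm i}\int e^z(z-\mathcal A)^{-1}\,\mathrm dz,$$
where the contour consists of two rays from $1$, with arguments $\pm\vartheta$ and $\vartheta>\pi/2$ strictly inside the sector. The factor $e^z$ allows truncation at polynomial length. The integrand is analytic, and bounded by $2^{\mathrm{poly}(\mathsf n+\nu)}$, in a neighborhood of the truncated contour of constant width.

Divide the contour into sufficiently short segments of constant length. Gaussian quadrature of polynomial order on each segment attains the required accuracy. The result is a linear combination of polynomially many resolvents $(z_r-\mathcal A)^{-1}$. Taking $M=\bigoplus_r(z_r-\mathcal A)$, with $F$ and $F'$ supplying the weights and selecting components, gives the realization. ∎

**Lemma 12.** *If $[s,s+h]\subset[0,t]$ and $h\ge\nu$, then $W(s,s+h)$ can be realized with error $e^{-\nu}$.*

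The proof is in Appendix B. It extracts the mean displacement as a translation and represents the remaining factor by $O(\nu)$ geometric kernels.

One case is still missing. If $b$ is small, overflows keep occurring throughout a long underloaded period, and their probabilities accumulate. We treat this case by computing a slowly varying survival factor.

**Lemma 13.** *Suppose that $d$ is a polynomial of degree at most $q$, that $-2\delta\le d\le-\delta$ on an interval $I\subset[0,t]$, and that $b<3R$. Then the matrix $P^b$ over $I$ can be realized with error $e^{-\nu/2}$.*

*Proof.* *Step 1: freezing the drift.* On an interval of length at most $\delta^{-2}$, change $d$ by a complex function of modulus at most $\varepsilon\delta$, with $\varepsilon\le1$. The series used in (9) shows that $P^b$ changes by at most $C\varepsilon$. Since the original matrices are substochastic, the change over length $2\tau$ is at most $e^{C\nu^3\varepsilon}-1$.

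Markov's inequality for polynomials gives $|d^{(k)}|\le2\delta(2q^2/|I|)^k$ on $I$. We can thus cut $I$ into $O((q+1)^2\nu^3)$ equal parts with the following property. If a part has length $h$ and midpoint $v_*$, then
$$|d(v)-d(v_*)|\le\kappa\delta/\nu^3\qquad\text{for complex }|v-v_*|\le4h .$$
It suffices to realize each part with error $O((t+1)e^{-\nu})$. If $h\le C_3\nu\tau$, use Lemma 11. Assume otherwise, with $C_3$ sufficiently large.

Let $H(v)=P^b(v,v+2\tau)$. Using the drift function $u\mapsto d(v+u)$ extends $H$ to an entire function of $v$. Put $G=e^{\tau Q^b(v_*)}$ on the levels up to $b$, and let $\eta=1/100$. Choosing $\kappa$ small above gives
$$\|H(v)-G^2\|\le\eta/4,\qquad |v-v_*|\le3h.$$

*Step 2: approximation by a matrix of rank one.* Define
$$\bar G=e^{\tau Q(v_*)},\qquad \boldsymbol p=\boldsymbol e_o\bar G,\qquad \boldsymbol r=G\boldsymbol 1,\qquad \xi=1-\boldsymbol p\boldsymbol r .$$
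By Lemma 8(ii), the rows of $\bar G$ at levels up to $b$ are within $O(e^{-\nu})$ of $\boldsymbol p$. Also, $G\le\bar G$ entrywise. Using Lemmas 10 and 11, compute $\xi$ accurately enough to certify either $\xi\ge\eta$ or $\xi\le2\eta$.

If $\xi\ge\eta$, then $G^2\boldsymbol 1\le\bar G\boldsymbol r\le1-\eta+O(e^{-\nu})$ on these levels. Each block $H(v)$ then has norm at most $1-\eta/2$. Since $h>C_3\nu\tau$, the zero matrix is an adequate approximation.

If $\xi\le2\eta$, the nonnegative matrix $G(\bar G-G)$ has row sums at most $\xi+O(e^{-\nu})$. Moreover, $G\bar G=\boldsymbol r\boldsymbol p+O(e^{-\nu})$. Hence
$$H(v)=\boldsymbol r\boldsymbol p+\Delta(v),\qquad\|\Delta(v)\|\le3\eta .$$

Let $\mathcal U$ be the set of complex row vectors $u$ with $u\boldsymbol 1=1$ and $\|u-\boldsymbol p\|\le1/4$. For $u\in\mathcal U$, we have $|uH\boldsymbol 1-1|\le1/2$ and
$$\frac{uH}{uH\boldsymbol 1}=\boldsymbol p+\frac{u\Delta-(u\Delta\boldsymbol 1)\boldsymbol p}{uH\boldsymbol 1}.$$
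The last fraction has norm at most $15\eta$ and Lipschitz constant at most $50\eta$. Thus the normalized map sends $\mathcal U$ into itself and contracts distances by at least a factor of two.

*Step 3: the survival factor.* Put $n=\lceil2\nu\rceil$ and
$$\gamma(v)=\frac{\boldsymbol pH(v-2n\tau)\cdots H(v-2\tau)H(v)\boldsymbol 1}{\boldsymbol pH(v-2n\tau)\cdots H(v-2\tau)\boldsymbol 1}.$$
By Step 2, $\gamma$ is analytic for $|v-v_*|\le2h$, with $|\gamma-1|\le1/2$. Its denominator has modulus at least $2^{-n}$.

Divide the part into consecutive blocks of length $2\tau$, starting at $v_0,\ldots,v_{J-1}$, and a remainder covered by Lemma 11. Write $H_k=H(v_k)$. Then
$$H_0\cdots H_{J-1}=(H_0\cdots H_{n-1}\boldsymbol 1)\Bigl(\prod_{k=n}^{J-1}\gamma(v_k)\Bigr)\frac{\boldsymbol pH_{J-n}\cdots H_{J-1}}{\boldsymbol pH_{J-n}\cdots H_{J-1}\boldsymbol 1}+O(J2^{-n}).\tag{10}$$

To verify this, write $\boldsymbol e_x=9u-8\boldsymbol p$, where $u=(\boldsymbol e_x+8\boldsymbol p)/9\in\mathcal U$. After $n$ blocks, the normalized images of $u$ and $\boldsymbol p$ agree within $2^{-n}$. Along the trajectory of $\boldsymbol p$, each later survival factor is within $O(2^{-n})$ of $\gamma(v_k)$. The final normalized vector is within $2^{-n}$ of the one in (10). All these survival factors are at most one, so their errors add.

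Lemmas 10 and 11, with a larger accuracy parameter, compute $\gamma$ at real points of the part to any polynomial precision. By Hermite's formula, interpolation at $O(\nu)$ equally spaced points approximates $\log\gamma$ there within $e^{-2\nu}$. The interpolating polynomial can be summed over the arithmetic progression $(v_k)$ by the formulas for power sums. This computes the scalar product in (10) within $O(Je^{-2\nu})$.

The remaining factors in (10) are realized by Lemma 11, again with a larger accuracy parameter, and a summation that moves all mass to $o$. Since $J\le t$, the proof is complete. ∎

### 5.3 Error bound and computational procedure

**Theorem 14.** *Fix a finite family of service mechanisms satisfying Assumption 1, and fix $\bar\lambda$. There is a deterministic algorithm that, given an input as in Section 2 and $\epsilon\in(0,1/2)$, computes (1) with absolute error at most $\epsilon$ in at most*
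$$C\bigl(\mathsf n+\log(1/\epsilon)\bigr)^{C_0}$$
*bit operations. The exponent $C_0$ is an absolute constant, and $C$ depends only on the family and $\bar\lambda$. The same statement holds for NHPP arrivals with a piecewise polynomial rate bounded by $\bar\lambda$.*

*Proof.* Consider NHPP arrivals first. Let $\delta_0$ be a rational constant bounding $|d|$, and put $\delta_k=2^{-k}\delta_0$. Stop at the first $k$ with $\delta_k^2(t+1)\le1$.

Cut $[0,t]$ at the points $T_n$. On each piece where $d$ is not constant, enclose every solution of $d=\pm\delta_k$ in a rational interval of length at most one, and cut at the endpoints. Polynomial root isolation does this in polynomial time. We obtain $J=O((N+1)(q+1)\log(t+2))$ intervals. Each has one of two types, where $h$ denotes its length:

- (a) $h\sup d^2\le C$;
- (b) $d$ has constant sign and $\delta\le|d|\le2\delta$, where $\delta$ is one of the $\delta_k$.

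Lemma 11 covers type (a), and also type (b) with $h<3\tau$. For the other intervals of type (b), use Lemma 8 if $d>0$ or $b\ge3R$, and realize its factors by Lemmas 11 and 12. In the remaining case, use Lemma 13.

Each interval now has a realization with error at most $e^{-\nu/2}$. The exact matrices have norm at most one, so the product has error at most $(1+e^{-\nu/2})^J-1$. This is less than $\epsilon/2$ for $\nu=\lceil C(\mathsf n+\log(1/\epsilon))\rceil$.

Append summation over the levels $0,\ldots,y$. The approximation to (1) is then a sum of $m$ entries of one realization of polynomial size. Lemma 10 computes it within $\epsilon/2$.

For CTBP arrivals, apply Theorem 4 with error $\epsilon/3$. Each rate $(K-j/n)f$ lies between $0$ and $\bar\lambda$. Compute the corresponding NHPP probabilities within $\epsilon/(3\sum_j|\omega_j|)$, and use sufficiently accurate weights. The number of these probabilities and the number of digits required are polynomial.

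Throughout the construction, the family and $\bar\lambda$ affect only multiplicative constants. The exponent $C_0$ is therefore absolute. ∎

The procedure can be summarized as follows.

> **Input:** the model data, $t$, $y$, $b$ and $\epsilon$. **Output:** the probability (1), within $\epsilon$.
>
> **Step 1.** Compute the nodes $K-j/n$ and weights $\omega_j$ of Theorem 4.
>
> **Step 2.** For each node, partition $[0,t]$ according to the sign and size of the drift.
>
> **Step 3.** Realize each interval by Lemmas 8 and 11–13. Join the realizations and append summation up to $y$.
>
> **Step 4.** Solve each resulting system by cyclic reduction, and return the weighted sum of the answers.

**Remark 15.** Point probabilities follow by taking differences, and approximate quantiles of $L(t)$ or of the maximum follow by bisection. For $b=K+L(0)$, two successive summations give $\sum_{y=0}^b\Pr[L(t)\le y]=b+1-\mathrm E[L(t)]$. Running the procedure with error $\epsilon/(b+1)$ thus computes the mean within $\epsilon$, with the same form of cost bound.

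## 6 Examples and a hardness result

Consider the CTBP/PH/$c$ queue, using a phase-type representation in which every phase can be visited. The phase of the system records the states of the $c$ servers. To use the same phase set at all levels, give each impossible state a transition to a possible state of the same level.

The empty state verifies Assumption 1(i). For (ii), let $i_0$ place all servers in a phase with positive initial probability. Every server can finish its current service and restart in that phase. Doing so with one server, starting from $i_0$, gives the required cycle.

The theorem also covers exponential servers whose number changes between $1$ and $c$ according to a schedule. Transient phases are allowed, so it covers a single phase-type server with multiple phase-type vacations. In particular, it applies to the CTBP/M/2 example of [12] when $K$ and $T$ are enlarged by a common factor.

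Other densities can be handled through approximation. If $\|f-\tilde f\|_1\le\epsilon/K$, coupling the $K$ arrival times changes (1) by at most $\epsilon$. For a fixed truncated Gaussian or trigonometric profile, rescaled to $[0,T]$, a polynomial density of degree $O(\log(K/\epsilon))$ suffices.

Some restriction on the piecewise Markovian models of [12] is necessary.

**Theorem 16.** *There are two mechanisms with two phases, both satisfying Assumption 1(i), for which computing (1) within $\epsilon$, with $\epsilon$ given in binary, is #P-hard. This holds with piecewise constant $f$, $\bar\lambda=2$, and an initially empty system.*

*Proof.* Let $\mathcal S=\{1,2\}$ and $c=0$. Arrivals preserve the phase, and at level zero the phase flips at rate one. At positive levels, define two mechanisms:

- Mechanism I has departure rate one and flips the phase at rate one.
- Mechanism II keeps the phase fixed and has departure rate $i$ in phase $i$.

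We reduce from counting the sets $J\subset\{1,\ldots,n\}$ with $\sum_{j\in J}w_j\le w_0$, for positive integers given in binary. This knapsack counting problem is #P-hard; see [10]. Put $w=\sum_{j=1}^nw_j$, assume $w_0\le w$, and let $Z=\lceil Cn^2w\rceil$.

Let $K=b=8wZ$. Customers arrive uniformly on $[0,4wZ]$, during which mechanism I is used. The reflection formula and the exponential maximal inequalities for empirical and Poisson processes give
$$L(4wZ)=4wZ+O(\sqrt{nK}),$$
except with probability $2^{-n-6}$.

Next, for $j=1,\ldots,n$, use mechanism I for time $n+3$ and mechanism II for time $w_jZ$. First suppose that the boundary at zero is removed. Let $J$ be the set of rounds in which mechanism II runs in phase 2. Its law is within $ne^{-2(n+3)}\le2^{-n-6}$ of uniform in total variation. Given $J$, the number of departures is Poisson with mean $n(n+3)+Z(w+\sum_{j\in J}w_j)$.

For large $C$, at the final time $t$,
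$$\Bigl|L(t)-Z\Bigl(3w-\sum_{j\in J}w_j\Bigr)\Bigr|<Z/2,$$
except with probability $2^{-n-5}$. On this event the level stays positive during all the rounds, so removing the boundary has no effect.

Thus $\Pr[L(t)>Z(3w-w_0-1/2)]$ is within $2^{-n-3}$ of $2^{-n}$ times the desired count. Computing it with $\epsilon=2^{-n-3}$ determines the count. The constructed input has polynomial length. ∎

## 7 Conclusion

For fixed service mechanisms satisfying Assumption 1, a bounded peak rate and a piecewise polynomial arrival profile, the joint distribution function of the queue length and its maximum can be evaluated with a prescribed error in time polylogarithmic in $K$, $t$ and $1/\epsilon$. For this class, the result settles the asymptotic cost of the large-scale computation left open in [12]. It also gives access to the maximum queue length, which motivated that paper.

The result is a complexity bound. We have neither optimized the exponent nor implemented the procedure, and we do not claim that it is faster than uniformization at moderate $K$. Our constants may grow exponentially with the number of servers or phases. Many-server scaling, abandonment and general service-time distributions are not covered.

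## Appendix A: Proof of Lemma 10(ii)

It suffices to compute one block of $u=vM^{-1}$, where $v=\boldsymbol e_xF$ is supported on one level $\ell_0$. Put $A=2^\sigma$, so that $\|v\|$, $\|M\|$ and $\|M^{-1}\|$ are at most $A$.

We first show that $u$ decays, as expected for the inverse of a band matrix [8]. Conjugate $M$ by the weights $\exp(a\min(|\ell-\ell_0|,k))$, where $a=1/(4A^2)$. This changes $M$ by at most $(e^a-1)A\le1/(2A)$. A Neumann series, followed by $k\to\infty$, gives
$$\sum_\ell e^{a|\ell-\ell_0|}\|u_\ell\|\le2A^2 .$$

Take the window $|\ell-\ell_0|\le H=2^{C(\sigma+j)}$, which contains the required block, and put $D=(2H+3)\sigma$. Truncating $u$ to this window leaves a residual of norm at most $2A^3e^{-aH}$. Let $\tilde u$ minimize the Euclidean norm of $\tilde uM-v$ among vectors supported in the window. Then
$$\|\tilde u-u\|\le A\|\tilde uM-v\|\le2A^4\sqrt D\,e^{-aH},$$
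which is below $2^{-j-1}/A$.

The normal equations for $\tilde u$ have a positive definite matrix with eigenvalues in $[(A^2D)^{-1},A^2D]$. After consecutive levels are paired, this matrix is block tridiagonal. Its block rows repeat and the right-hand side vanishes, except on $O(\sigma)$ runs of bounded length.

Apply cyclic reduction, eliminating every second block while retaining the required one. A new row depends only on three consecutive old rows. An exceptional run of length $w$ therefore becomes a run of length at most $w/2+2$. Each round needs only $O(\sigma)$ distinct block operations, and after $O(\log H)$ rounds a single block remains.

All Schur complements and their principal blocks have eigenvalues in the interval above. The right-hand side grows by at most $2^{O(\sigma+j)}$ per round. The calculation thus has polynomially many arithmetic operations, with intermediate values at most $2^{\mathrm{poly}(\sigma+j)}$ and divisors at least $2^{-\mathrm{poly}(\sigma+j)}$ in modulus. Each operation amplifies small errors by at most $2^{\mathrm{poly}(\sigma+j)}$. Polynomially many binary digits, for both the data and the arithmetic, therefore give the required accuracy. ∎

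## Appendix B: Proof of Lemma 12

Let $W_k$ be the block of $W(s,s+h)$ for displacement $k$. Let $\Lambda$ and $\bar d$ be the integrals of $\lambda$ and $d$ over the interval. Then
$$\widehat W(w):=\sum_kW_kw^k=\exp\bigl[\Lambda(w-1)I+h(D_0+D_1/w)\bigr].$$
We claim that, for $|a|\le1$ and $|\xi|\le\pi$,
$$\|\widehat W(e^{a+\mathrm i\xi})\|\le C\exp(a\bar d+Cha^2-\kappa h\xi^2).\tag{11}$$

Conjugate $\exp(D_0+D_1/w)$ by $\operatorname{diag}(e^{a\chi})$. Its entries become expectations of $e^{a\Delta\varphi}e^{\mathrm i\xi\Delta\ell}$ over unit time of service alone, with the final phase specified. For $\xi=0$, (2) bounds the row sums by $e^{-\mu a+Ca^2}$.

Each entry in column $i_0$ includes two paths of weight at least $\kappa$ whose numbers of departures differ by one. By (3), the absolute row sums for general $\xi$ are therefore smaller by at least $\kappa\xi^2$. Taking powers, and using $|e^{\Lambda(w-1)}|\le e^{\Lambda(a+a^2)}$, proves (11).

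Now put $a=\sqrt{\nu/h}$. Choose an integer $H$ between $C_4\nu/a$ and $2C_4\nu/a$, with $C_4$ large. Define
$$k_0=\lfloor\bar d\rfloor-H,\qquad G_k=W_{k_0+k},\qquad\widehat G(w)=w^{-k_0}\widehat W(w).$$
Since the blocks are nonnegative, (11) gives
$$\sum_k\|G_k\|e^{\pm a(k-H)}\le Ce^{C\nu},\tag{12}$$
with constants independent of $C_4$.

We use a damped discrete Fourier sum, as in [1]. For $-2H<j\le2H$, let $\xi_j=\pi j/(2H)$ and $w_j=e^{a/2+\mathrm i\xi_j}$. Set $\widetilde G_k=0$ for $k<0$, and for $k\ge0$ set
$$\widetilde G_k=\frac1{4H}\sum_j\widehat G(w_j)w_j^{-k}=\sum_{p\in\mathbb Z}G_{k+4pH}\,e^{2apH}.$$
Collecting the occurrences of each block and using (12), we obtain
$$\sum_k\|\widetilde G_k-G_k\|\le\sum_{k<0}\|G_k\|+Ce^{-2aH}+2\sum_{k\ge4H}\|G_k\|e^{ak/2}\le Ce^{C\nu-aH}.$$
For large $C_4$, this is at most $e^{-\nu}/2$.

By (11), $\|\widehat G(w_j)\|\le C\exp(C\nu-\kappa h\xi_j^2)$, where $C$ may now depend on $C_4$. Also, $\sum_{k\ge0}|w_j|^{-k}\le C/a\le C\sqrt h$. Discarding the frequencies with $|\xi_j|>C_5a$ thus costs at most $e^{-\nu}/2$ if $C_5$ is large. Only $O(aH)=O(\nu)$ frequencies remain, and
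$$\Bigl\|W(s,s+h)-\frac1{4H}\sum_{|\xi_j|\le C_5a}\widehat G(w_j)(I-S/w_j)^{-1}S^{k_0}\Bigr\|\le e^{-\nu}.$$
This is a realization with $M=\bigoplus_j(I-S/w_j)$.

Finally, $\widehat G(w_j)=e^{A_j}$ for an explicit $m\times m$ matrix $A_j$ of norm $O(h+H)$. The estimate (11), with all exponents scaled by $x$, gives $\|e^{xA_j}\|\le e^{C\nu}$ for $0\le x\le1$. Scaling and squaring therefore computes these coefficients to any polynomial precision in polynomial time. ∎
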